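# Learning Event-recording Automata without Impossible Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** LEAP is the state-merging algorithm of Majumdar, Mukherjee and Raskin for Event-Recording Automata (ERA). Its completeness proof relies on positive examples that no timed word satisfies, and that therefore never occur in a log. We ask what happens without them. LEAP remains complete, but the worst-case size of its characteristic sets rises from exponential to doubly exponential. We construct deterministic ERA with $O(k)$ states and events, and maximal constant 1, for which every characteristic set of satisfiable region words contains a word of length at least $2^{2^k-k}$. The automaton to which LEAP converges has at least as many states. Samples of general symbolic words also require doubly exponential characteristic sets, even when impossible scenarios are allowed. If their constants are unrestricted, a two-state language has no characteristic set at all.

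## 1 Introduction

Passive learning builds a formal model from a fixed collection of desired and undesired behaviors. For real-time requirements, Event-Recording Automata [2] are an attractive target: each clock measures the time since the last occurrence of an event, and the class is determinizable. Majumdar, Mukherjee and Raskin [13] recently gave a state-merging algorithm, LEAP, that learns ERA from *symbolic timed words*, which are sequences of events annotated with clock constraints.

They prove that every ERA language has a *characteristic set*: a sample on which LEAP succeeds, and keeps succeeding when further correct examples are added. Their proof concerns *region words*, whose constraints are as tight as possible. They also observe that logs can be converted into region words and given to LEAP.

There is a gap between these two statements. Over two or more events, every characteristic set defined in [13] contains *unsatisfiable* positive examples, such as $(a,\ x_a=0\wedge x_b=1)$. An unsatisfiable word is vacuously included in every language. It cannot come from a log, and it is never a counterexample to a proposed model. This paper determines what these impossible scenarios contribute.

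**What an impossible scenario does.** Let $u$ say that $a$ and $b$ occur at the same instant, and let $v$ say that $b$ follows $a$ after a delay in $(0,1)$. The continuation $z=(a,\ x_a=1\wedge x_b=1)$ is possible after $u$ and impossible after $v$. If the requirement forbids $uz$, then the negative example $uz$ and the vacuous positive example $vz$ prevent the merge of $u$ and $v$.

Without $vz$, this merge may go through. It need not cause an error, because the clocks still distinguish $u$ from $v$. However, the merged state now represents a table that assigns a state of the target to each ordering of the clocks. We show that LEAP can be forced to create states for doubly exponentially many such tables.

**Context and contributions.** Characteristic sets are the standard measure of the data needed by a passive learner [7, 10]. For RPNI [15], the untimed ancestor of LEAP, they have polynomial size. We determine their worst-case growth for LEAP, according to the words that samples may contain.

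| Words in the sample | Satisfiable or not | Satisfiable only |
|---|---|---|
| Region words | exponential [13] | **doubly exponential** |
| Symbolic words, bounded constants | **doubly exponential** | **doubly exponential** |
| Symbolic words, arbitrary constants | **need not exist** | **need not exist** |

The upper bounds follow from a short argument (Theorem 1). Our main contribution is the lower bound for satisfiable region words (Theorem 6). Two features make it delicate. The set of satisfiable words is fixed by the clock semantics, so we cannot tailor it to mislead the learner. Also, whatever our construction stores in the clocks is revealed within one time unit, so the harmful merges must be forced again and again.

The last two rows (Theorem 8) hold for every merging order. They give a negative answer to the question, left open in [13], of whether LEAP has polynomial characteristic sets over general symbolic words.

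**Related works.** The best earlier lower bound that we know for LEAP is singly exponential. It is the argument of Verwer, de Weerdt and Witteveen [18], transferred to ERA in [13]. In active learning, unsatisfiable region words are either tracked by the learned automaton [9] or treated as don't-cares in a minimization problem [12]. State merging with a known domain or typing is studied in [4, 16], whereas LEAP uses no such information to restrict its merges. The harm that additional correct examples can do over infinite alphabets is discussed in [6].

We borrow several tools. The red-blue framework is from [11]. Its presentation by insertion of transitions follows Bohn and Löding [3], and building a characteristic set by recording an ideal run is a known method [3, 8]. Storing bits in clocks with small constants goes back to hardness proofs for timed automata [5]. Obtaining a long period from many short cycles is classical [17].

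## 2 Preliminaries

**Timed words and constraints.** A timed word over $\Sigma$ is a finite sequence of events with nondecreasing timestamps in $\mathbb R_{\ge0}$. At each position, the clock $x_\sigma$ shows the time since the previous $\sigma$, or since time 0 if there is none.

A *$K$-constraint* is a conjunction of conditions $x=c$, $c<x<d$ and $x>K$, with integers $c,d\in[0,K]$. The empty conjunction is $\top$, and we identify equivalent constraints. A constraint is *simple* if it confines every clock to one of $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$.

**Symbolic words and ERA.** A *letter* is a pair of an event and a constraint, and a *symbolic word* $w$ is a finite sequence of letters. We write $[\![w]\!]$ for the set of timed words that have the events of $w$ and satisfy its constraints. The word is *satisfiable* if this set is nonempty. Prefixes of satisfiable words are satisfiable. A *region word* uses only simple constraints, and every timed word belongs to exactly one region word.

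A *$K$-ERA* is a finite automaton over letters with $K$-constraints. It recognizes the union of the sets $[\![w]\!]$ over the symbolic words $w$ that it accepts. Its language thus contains all or none of the timed words of a region word. It is a *DERA* if distinct transitions with the same source and event have disjoint guards.

**Samples.** For fixed $\Sigma$ and $K$, we consider four *formats*: the set $\mathsf{RW}$ of region words, the set $\mathsf{SW}$ of symbolic words, and their satisfiable parts $\mathsf{RW}^{\rm sat}$ and $\mathsf{SW}^{\rm sat}$. Logs produce words of $\mathsf{RW}^{\rm sat}$.

A *sample for $L$* in a format $F$ is a pair $S=(S_+,S_-)$ of finite subsets of $F$, with $[\![w]\!]\subseteq L$ for $w\in S_+$ and $[\![w]\!]\cap L=\emptyset$ for $w\in S_-$. Its size $\|S\|$ is the sum of $|w|+1$ over its words. It is *characteristic in $F$* if LEAP returns an ERA recognizing $L$ on every sample for $L$ in $F$ that contains $S$.

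## 3 Runs of the algorithm LEAP

LEAP starts from the prefix tree of $S_+$ and maintains a set of red states. It repeatedly selects a blue node, that is, a non-red successor of a red state. If possible, it merges this node with a red state and folds its subtree along identical letters. Otherwise it promotes the node to red. We describe this process through its red part alone.

Let $\Gamma$ be the set of letters of the format. A *skeleton* $C$ is a finite, partial, deterministic transition system over $\Gamma$, all of whose states are reachable from a root. Its states are the *red states*. If $w$ can be read from the root, $C(w)$ is the state reached. Otherwise $C(w)=(q,z)$, where reading stops in $q$ with the suffix $z$ unread.

We call $C(w)$ a *node* and say that $w$ *leads to* it. Two words lead to the same node exactly when they have the form $uz$ and $vz$, with $u$ and $v$ leading to the same red state. The skeleton *separates* $X$ from $Y$ if $C(X)\cap C(Y)=\emptyset$.

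When its red part is $C$, the automaton held by LEAP consists of the nodes reached by prefixes of $S_+$, and its accepting nodes are $C(S_+)$. It therefore avoids all negative examples exactly when $C$ separates $S_+$ from
$$\widehat S_-=\{w\in\Gamma^* : [\![w]\!]\cap[\![v]\!]\neq\emptyset\text{ for some }v\in S_-\}.$$
Every word of $\widehat S_-$ has the length of some word of $S_-$.

A node $(q,\gamma)$ with $\gamma\in\Gamma$ is *blue* if a prefix of $S_+$ leads to it. A *run* starts with the root alone and repeats the following step while there is a blue node.

> Select a blue node $(q,\gamma)$. Its *merge* with a red state $r$ adds the transition $q\xrightarrow{\gamma}r$, and is *allowed* if the resulting skeleton separates $S_+$ from $\widehat S_-$. If some merge is allowed, perform one. Otherwise *promote* the node, by adding a $\gamma$-transition from $q$ to a new red state.

The output is the last skeleton, with accepting states $C(S_+)$. Two properties are immediate.

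* **(R1)** Words that lead to the same node do so in all later skeletons. A word that leads to a red state keeps leading to it.
* **(R2)** Every transition is traversed by a prefix of a word of $S_+$.

**Order of the merges.** LEAP labels each node with a prefix of $S_+$ leading to it, and selects the blue node whose label is least in a length-lexicographic order. Its runs are therefore *breadth-first*: it never selects a node if the words leading to some other blue node are all shorter than those leading to this one.

The description in [13] does not specify which label survives a fold, or in which order red states are tried. Our lower bounds hold for all such choices. For the upper bound, the label is the least prefix leading to the node, as in RPNI, and red states are tried in order of creation.

## 4 Completeness of LEAP in all four formats

**Theorem 1.** *Let $L$ be recognized by a $K$-DERA with $n$ states. Put $R=|\Sigma|!\,(4K+4)^{|\Sigma|}$ and $M=2^{(n+1)R}$. In each of the four formats, $L$ has a characteristic set of size $O(|\Gamma|M^4)$.*

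*Proof.* Partition the format $F$ into
$$P=\{w\in F:[\![w]\!]\subseteq L\},\qquad N=\{w\in\Gamma^*:[\![w]\!]\not\subseteq L\}.$$
Every sample for $L$ satisfies $S_+\subseteq P$ and $\widehat S_-\subseteq N$. For nonempty $U\subseteq\Gamma^*$, write $U^{-1}X=\{z: uz\in X\text{ for some }u\in U\}$. The *type* of $U$ is $\tau(U)=(U^{-1}P,U^{-1}N)$. It is *clean* if its two components are disjoint.

*There are at most $M$ clean types.* Complete the DERA with a sink and take its region automaton [1], which has at most $(n+1)R$ states. Read it as a nondeterministic automaton over $\Gamma$, where $(\sigma,g)$ means a delay to a region satisfying $g$, followed by the event $\sigma$. A word is satisfiable iff it has a run, and belongs to $N$ iff it has a run ending in a rejecting location. Hence the set of states reached by $U$ determines $U^{-1}N$ and $U^{-1}F$. For a clean type, $U^{-1}P=U^{-1}F\setminus U^{-1}N$, which proves the claim.

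*The ideal run is finite.* Run LEAP with $P$ and $N$ in place of $S_+$ and $\widehat S_-$. Give each node the type of the set of words leading to it. These types are clean. We show that a blue node $(q,\gamma)$ can be merged with a red state $r$ whenever $\tau(q,\gamma)\subseteq\tau(r)$ componentwise.

If a letter $\gamma'$ takes a node $c$ to a node $c'$, then $\gamma'^{-1}\tau(c)\subseteq\tau(c')$. These inclusions remain true, with the old types, when the $\gamma$-successor of $q$ is redirected to $r$. By induction on $|u|$, the type $\tau(\{u\})$ is included in the old type of the node to which $u$ now leads. If a word of $P$ and a word of $N$ led to the same node, both components of that type would contain $\varepsilon$. So the merge is allowed.

The type of a red state only grows during the run. The types that red states have when they are created are therefore pairwise distinct. The run thus creates at most $M$ states and takes at most $M|\Gamma|$ steps. Its output accepts all of $P$ and nothing in $N$, so it recognizes $L$.

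*Recording the run.* Build a sample as follows.

* For each step, add a word of $P$ that extends the label of the selected node.
* For each refused merge, choose $u\in P$ and $v\in N$ that it sends to the same node. Add $u$ to $S_+$, and add to $S_-$ the region word of a timed word in $[\![v]\!]\setminus L$.
* For each accepting state of the output, add a word of $P$ leading to it.

On any larger sample for $L$, LEAP reproduces the ideal run, by induction on the steps. Indeed, each blue node is also blue in the ideal run, and its label is at least its ideal label. The node selected by the ideal run is present with the same label. Refused merges remain refused, and allowed merges remain allowed. The accepting states also agree.

We added $O(|\Gamma|M^2)$ words. The types of single words form a deterministic automaton with at most $M$ states that recognizes both $P$ and $N$. Remove cycles in its product with the skeleton, and, for the common suffix of a pair $u,v$, in its product with itself. This shows that words of length at most $2M^2$ suffice. ∎

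The proof uses $M$ only as a bound on the number of clean types. In the format $\mathsf{RW}$, the sets $P$ and $N$ are complementary, so every clean type is the type of a single word. These types correspond to the *tails* of [13], whose number is singly exponential. We now show that the second exponential is necessary in the other three formats.

## 5 Lower bounds

Fix $k\ge3$ and $m=6k$. Let $K=1$ and $\Sigma=\{a_1,b_1,\dots,a_m,b_m\}$.

### 5.1 Storing a register in the clocks

The events $a_j,b_j$ form *cell* $j$, and cell indices are cyclic. A satisfiable region word *stores* $y\in\{0,1\}^m$ *with head* $j$ if, in each of its timed words, the times $\alpha_i,\beta_i$ of the last occurrences of $a_i,b_i$ satisfy
$$\alpha_j\le\beta_j<\alpha_{j+1}\le\beta_{j+1}<\dots<\alpha_{j-1}\le\beta_{j-1}<\alpha_j+1,$$
with $\alpha_i=\beta_i$ iff $y_i=0$.

Call a clock *young* if its value is in $(0,1)$, and *old* if it exceeds 1. For bits $e,e'$, we use the following letters, all with simple constraints.

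| Letter | Event | $x_{a_j}$ | $x_{b_j}$ | Clocks of cell $i\ne j$ |
|---|---|---|---|---|
| $\mathsf{open}_j$ | $a_j$ | old | old | young if $i<j$, else old |
| $\mathsf{set}_j(e)$ | $b_j$ | $0$ if $e=0$, else young | old | young if $i<j$, else old |
| $\mathsf{read}_j(e)$ | $a_j$ | $1$ | $1$ if $e=0$, else young | young |
| $\mathsf{write}_j(e,e')$ | $b_j$ | $0$ if $e'=0$, else young | young if $e=1$; $1$ if $e=e'=0$; else old | young |

**Lemma 2.** *The word $\mathsf{open}_1\mathsf{set}_1(y_1)\cdots\mathsf{open}_m\mathsf{set}_m(y_m)$ stores $y$ with head 1. If $u$ stores $y$ with head $j$, then $u\,\mathsf{read}_j(e)$ is satisfiable iff $e=y_j$. In that case, for either bit $e'$, the word $u\,\mathsf{read}_j(e)\,\mathsf{write}_j(e,e')$ stores $y$ with $y_j$ replaced by $e'$, with head $j+1$.*

*Proof.* The first word is satisfied by starting after time 1 and taking every required positive delay to be $1/(2m)$. Its guards imply the defining inequalities.

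A read must occur at time $\alpha_j+1$. The clocks of the other cells are then young. The clock $x_{b_j}$ equals 1 if $y_j=0$ and is young otherwise. The write can follow with delay zero if $e'=0$, and with a sufficiently small positive delay if $e'=1$.

In every timed word of the extension, the new $a_j$ occurs after $\beta_{j-1}$. The new $b_j$ occurs before $\alpha_{j+1}+1$, because $x_{a_{j+1}}$ is young. The two are simultaneous iff $e'=0$. ∎

### 5.2 A controller with a long period

Divide the register into three *tracks* of $2k$ consecutive cells. A track holds two $k$-bit numbers $(p,c)$, with their bits interleaved, least significant first, and each bit of $p$ before the corresponding bit of $c$. A *sweep* reads and writes cells $1,\dots,m$ in order. We update one *active* track in two sweeps, copying the other tracks unchanged.

1. Increment $c$ modulo $2^k$, and remember whether the result lies in $\{0,p\}$.
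2. If it does, replace $c$ by its bitwise exclusive or with $p$.

This needs a constant amount of memory, which depends only on the active track and is cleared afterwards. The second sweep exchanges the values $0$ and $p$, so the update is a permutation $\pi$ of track contents. For $0\le c<p$,
$$\pi(p,c)=(p,\ (c+1)\bmod p).$$
A *round* updates the three tracks in turn. It consists of $\lambda=12m$ letters and applies the permutation $\Pi=\pi\times\pi\times\pi$.

The *controller* $G$ is a deterministic transition system with $O(k)$ *control states*. It first loads an arbitrary register, along a chain in which $\mathsf{set}_j(0)$ and $\mathsf{set}_j(1)$ have the same target. It then performs rounds forever. During a round, its state consists of the sweep number, the head, the memory and, between a read and a write, the bit just read. Both reads are available, and each is followed by the single write that the program prescribes.

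A *computation* is a satisfiable word that labels a path of $G$ from its initial state. By Lemma 2, each *input* $y\in\{0,1\}^m$ determines an infinite word $w_y$, and the computations are the prefixes $w_y[\ell]$ of length $\ell\ge0$. After the load and $t$ rounds, the register is $\Pi^t(y)$. We use two consequences.

* **(C1)** If $\ell\ge2m+d\lambda$, then $w_y[\ell]$ and $w_{\Pi^d(y)}[\ell-d\lambda]$ have the same control state and register, and continue identically.
* **(C2)** For fixed $\ell\ge2m$, the control state of $w_y[\ell]$ and the next letter of $w_y$ depend on at most two tracks of $y$: the active track and the track under the head.

Let $f(y)$ be the sum modulo 2 of the three numbers $c$ in $y$. Let $T$ be the least common multiple of the odd numbers below $2^k$. Nair [14] proved that $\operatorname{lcm}(1,\dots,n)\ge2^n$ for $n\ge7$. Taking $n=2^k$ gives
$$T\ge2^{2^k-k}.$$

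**Lemma 3.** *Let $0<d<T$. Given any contents of two tracks, the third can be filled so that the resulting input $y$ satisfies $f(\Pi^d(y))\ne f(y)$.*

*Proof.* It suffices to find one content whose parity $\pi^d$ preserves and one whose parity it changes. The content $(1,0)$ is a fixed point. For the other, choose an odd $p<2^k$ that does not divide $d$, and let $\delta=d\bmod p$. If $\delta$ is odd, use $(p,0)$, which is sent to $(p,\delta)$. If $\delta$ is even, use $(p,p-\delta)$, which is sent to $(p,0)$. ∎

### 5.3 Satisfiable region words

Let $\natural$ and $\#$ be the letters with events $b_1$ and $b_2$, respectively, whose guards require all clocks to be old. Neither occurs in $G$, and appending either preserves satisfiability. Number the control states, and put $\theta_s=\natural\,\#^s$ for each control state $s$. We define two kinds of words.

* A *test* is a word $u\theta_s$, where $u$ is a computation with control state $s$.
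* A *dump* is a satisfiable word with three parts: a computation ending with a read of cell $m$, the write of the bit opposite to the prescribed one, and a sweep that copies every cell unchanged.

By Lemma 2, every computation ending with a read of cell $m$ is the first part of exactly one dump.

Let $L_k$ be the union of $[\![w]\!]$ over all tests $w$ and all dumps $w$ whose input satisfies $f(y)=1$. A 1-DERA with $O(k)$ states and transitions recognizes $L_k$. It follows $G$, keeps the bit $f(y)$ computed during the load, and has one countdown chain for tests and one copying sweep for dumps.

Let $P$ and $N$ be the satisfiable region words inside and outside $L_k$. Distinct region words are disjoint, so $P$ consists exactly of the tests and the dumps with $f(y)=1$. Call two computations *alike* if they have the same length and control state. Put $H=T\lambda$.

**Lemma 4.**

1. *If $v$ is a satisfiable region word, then $v\theta_s\in P$ when $v$ is a computation with control state $s$, and $v\theta_s\in N$ otherwise.*
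2. *If $u$ and $v$ are alike, there is no $z$ with $uz\in P$ and $vz\in N$.*
3. *Let $u\gamma$ be a computation of length at most $H$, and let $v$ be a shorter computation with the same control state. Then there are $u'$ alike to $u$, $v'$ alike to $v$, and $z$, such that one of $u'\gamma z$ and $v'z$ is in $P$ and the other is in $N$.*

*Proof.* 1. The word $v\theta_s$ is satisfiable. Dumps contain no $\natural$, and a test contains exactly one.

2. Suppose that $uz\in P$ and that $vz$ is satisfiable. Write $z=z_1z_2$, where $uz_1$ is the longest prefix of $uz$ that follows $G$. The word $vz_1$ is satisfiable and follows $G$, so it is a computation alike to $uz_1$. If $uz$ is a test, then so is $vz$.

Otherwise, both words are dumps with the same final sweep. Their registers agree after the incorrect write, and hence would also agree after the correct one. The two computations then have the same control state and register at the same position, so they finish the round with the same register. Since $\Pi$ is injective, their inputs are equal, and $vz=uz$. In both cases $vz\in P$.

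3. Let $u\gamma=w_y[\ell]$. A control state of the loading chain occurs at only one length, and any other control state determines the position within the round. Hence $|v|=\ell-d\lambda\ge2m$ for some $0<d<T$.

By (C2), some track of $y$ affects neither the control state of $u$ nor the letter $\gamma$. Use Lemma 3 to change this track, obtaining $y'$ with $f(\Pi^d(y'))\ne f(y')$. Then $w_{y'}[\ell]=u'\gamma$ with $u'$ alike to $u$. By (C1), the computation $v'=w_{\Pi^d(y')}[\ell-d\lambda]$ is alike to $v$, and one suffix $z$ extends both $u'\gamma$ and $v'$ to dumps. Their inputs have different values of $f$. ∎

Item 1 has the following consequence for any skeleton that separates $P$ from $N$:

> $(\dagger)$ A satisfiable word that leads to the same node as a computation is itself a computation, with the same control state.

The next lemma shows that a successful breadth-first run has no freedom on computations.

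**Lemma 5.** *Let $S$ be a sample for $L_k$ in $\mathsf{RW}^{\rm sat}$ in which every computation of length at most $H$ is a prefix of a positive word. Consider a breadth-first run whose output recognizes $L_k$. Up to and including the first skeleton in which all these computations lead to red states, the following hold.*

1. *Two computations that lead to red states lead to the same state iff they are alike.*
2. *All words that lead to the same red state as a computation have the length of that computation.*

*Moreover, the step at which a computation of length $H$ first leads to a red state is a promotion.*

*Proof.* The output has only simple guards, so it accepts all of $P$ and nothing in $N$. By (R1), every skeleton of the run separates $P$ from $N$, and $(\dagger)$ applies throughout.

Call a node *main* if a computation leads to it. When item 1 holds, each main red state has a *level*, the common length of its computations. By (R2) and $(\dagger)$, a transition entering a main state is traversed by a computation. It therefore comes from a main state one level lower. The root has level 0, so item 1 implies item 2.

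Let $\ell+1$ be the least length of a computation that does not lead to a red state. We prove item 1 by induction on the steps, together with the following invariant:

> $(*)$ No transition leaves a main state of level $\ell+1$.

*Base case.* Both statements hold for the initial skeleton.

*Induction step.* Assume that both hold and that $\ell+1\le H$. By the hypothesis on $S$, there is a blue node whose words all have length $\ell+1$. The run is breadth-first, so it does not select a successor of a main state of level $\ell+1$. If it selects a node that is not main, no computation is affected and both statements persist.

Otherwise it selects a main node $(q,\gamma)$, where $q$ has level $\ell$. Let $u\gamma$ be a computation leading to this node, and let $s$ be its control state.

We first determine which merges can be performed. Every red state is reached by a satisfiable word, by (R2). So by $(\dagger)$, the target must be a main state with control state $s$. Suppose that it had level at most $\ell$, and let $v$ be a computation leading to it. Take $u',v',z$ from Lemma 4(3). By item 1, $u'$ leads to $q$ and $v'$ leads to the target. The merge would send $u'\gamma z$ and $v'z$ to the same node, which is impossible.

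The only candidate is thus a main state $r$ of level $\ell+1$ with control state $s$, and item 1 allows at most one. If there is none, the node is promoted. This also proves the last assertion of the lemma.

Suppose that $r$ exists. By $(*)$, it has no outgoing transition. The merge with $r$ therefore identifies only new pairs of the form $v_1z,v_2z$, where $v_1$ leads to $r$ and $v_2$ leads to $(q,\gamma)$. If both words are satisfiable, then $v_1$ and $v_2$ are alike computations, by $(\dagger)$ and item 2. By Lemma 4(2), the merged skeleton still separates $P$ from $N$. The merge is allowed, so the run must perform it.

In both cases, the computations that newly lead to a red state are those that led to $(q,\gamma)$. They join the unique state for their length and control state, which has no outgoing transition. Item 1 is preserved. If $\ell$ is unchanged, so is $(*)$. Otherwise $\ell$ increases by one, and $(*)$ holds because the next level is still empty. ∎

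**Theorem 6.** *Every characteristic set for $L_k$ in $\mathsf{RW}^{\rm sat}$ contains a word of length at least $H>2^{2^k-k}$. Moreover, there is a sample for $L_k$ in this format such that, on every larger one, LEAP returns an automaton with more than $H$ states.*

*Proof.* Let $S$ be a sample whose words are all shorter than $H$. Obtain $S'$ by adding the tests of all computations of length at most $H$. Suppose that LEAP returns an ERA for $L_k$ on $S'$.

By Lemma 5, the first main state of level $H$ is created by promoting a node $(q,\gamma)$ of some skeleton $C$. Let $w_y[H]$ lead to this node, with control state $s$. By (C1), the computation $v=w_{\Pi(y)}[H-\lambda]$ also has control state $s$. Since the promotion occurs when $\ell+1=H$, the word $v$ leads to a red state $r$. Let $C'$ be obtained by merging $(q,\gamma)$ with $r$. We show that this merge was allowed.

A word changes its node only if it has a prefix leading to $(q,\gamma)$ in $C$. Such a prefix has length $H$, and by $(\dagger)$ it is a computation if it is satisfiable. Hence no word of $S_+$ or $\widehat S_-$ changes its node, and neither does the test of a computation shorter than $H$.

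The remaining words are the tests $u\theta_s$ with $C(u)=(q,\gamma)$. For these,
$$C'(u\theta_s)=C'(v\theta_s)=C(v\theta_s),$$
and $v\theta_s\in S'_+$. Thus $C'(S'_+)\subseteq C(S'_+)$, while the nodes of the negative words are unchanged. The merge was allowed, contradicting the promotion. So $S$ is not characteristic.

For the second statement, add the same tests to the characteristic set of Theorem 1. On every larger sample the output is correct, and by Lemma 5 it has a state at each level $0,\dots,H$. ∎

### 5.4 General symbolic words

One might hope that wider constraints compensate for the loss of impossible scenarios. However, they also permit a harmful kind of correct example. Call a symbolic word $W$ *rigid* for $L$ if $[\![W]\!]\subseteq L$, and deleting any nonempty factor gives a word $W'$ with $[\![W']\!]\not\subseteq L$.

**Lemma 7.** *Let $S$ be any sample of symbolic words for $L$, and let $W$ be rigid for $L$. If some run on $(S_+\cup\{W\},S_-)$ returns an ERA for $L$, then $|W|<(\|S\|+2)^2$.*

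*Proof.* Put $h=\|S\|$ and suppose that $|W|\ge(h+2)^2$. The accepting path of $W$ in the output repeats no state, since deleting a cycle would contradict rigidity. At most $h$ of its $|W|$ non-root states are visited by words of $S_+$. As $|W|>h+(h+1)^2$, the path contains $h+2$ consecutive non-root states $r_0,\dots,r_{h+1}$ that are not so visited.

By (R2), the only transitions entering or leaving these states are those on the path of $W$. So every word leading to $r_h$ is longer than $h$. Also, $r_{h+1}$ was created by promoting a node $(r_h,\gamma)$, at a time when $r_h$ had no outgoing transition.

Consider merging that node with $r_h$ itself. Only words that pass through $r_h$ change their node, and they end in $r_h$ or in a node $(r_h,z)$. The words of $\widehat S_-$ are too short to reach these nodes. So the merge was allowed, a contradiction. ∎

**Theorem 8.** *The following hold for every order of selection and merging, and whether or not unsatisfiable words are permitted.*

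1. *There is a 1-DERA with $O(k)$ states and events, and size polynomial in $k$, for whose language every characteristic set of symbolic words has size greater than $\sqrt T-2=2^{2^{\Omega(k)}}$.*
2. *If samples may use arbitrary constants, some language recognized by a two-state 1-DERA has no characteristic set.*

*Proof.* 1. Let $L'_k$ consist of the timed words with event sequence $(a_1b_1\cdots a_mb_m)^{1+6t}$ for some $t\ge1$, except those whose region word is a computation $w_y[2m+t\lambda]$ with $f(\Pi^t(y))\ne f(y)$.

A DERA for $L'_k$ follows $G$, remembers $f(y)$, and recomputes $f$ from the bits written in the last sweep of each round. Once the guards of $G$ fail, it checks only the event sequence. At each state, this failure is the complement of at most two simple constraints, which is a disjoint union of $O(k)$ constraints. The automaton thus has the stated size.

Let $W_t$ be the symbolic word with the above event sequence and all guards $\top$. Then $[\![W_t]\!]\subseteq L'_k$ iff $f\circ\Pi^t=f$. This holds for some $t\ge1$, because $\Pi$ is a permutation. By Lemma 3, the least such $t$ is at least $T$.

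For this $t$, the satisfiable word $W_t$ is rigid. Indeed, a shorter word with all guards $\top$ either has an incorrect event sequence or is $W_{t'}$ with $1\le t'<t$. A characteristic set must tolerate the addition of $W_t$, so Lemma 7 gives the bound.

2. Over the events $a,b$, let $L$ contain the timed words in which some $a$ occurs with $x_a<1$. For $c\ge1$, consider the satisfiable word
$$V_c=(a,\top)^c\,(a,\ x_b=c).$$
Its $c+1$ delays sum to $c$, so $[\![V_c]\!]\subseteq L$. After deleting any nonempty factor, all delays can be chosen to be at least 1. Hence $V_c$ is rigid. By Lemma 7, no sample $S$ tolerates the addition of $V_c$ for $c\ge(\|S\|+2)^2$. ∎

## 6 Discussion and future works

Impossible scenarios carry no information about the target language, and LEAP is complete without them. They nevertheless save a full exponential, both in the size of characteristic sets and in the size of the automaton learned in the limit. Of the four formats, the one used in the completeness proof of [13] is the only one with singly exponential characteristic sets.

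Our lower bounds concern samples that remain successful when correct examples are added. They do not exclude small, carefully chosen samples such as those in the experiments of [13]. They also depend on the rule of merging whenever the sample permits it. The merges forced in Lemma 5 join words that end in different clock regions, and typing nodes by their region, in the manner of [4], would forbid them.

**In future** work, two questions could be addressed. First, Theorem 6 uses the breadth-first order, and we do not know whether another order always achieves singly exponential size on satisfiable region words. Second, for targets with $O(k)$ states and events and $K=1$, a gap remains between the lower bound $2^{2^{\Omega(k)}}$ and the upper bound $2^{2^{O(k\log k)}}$.
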